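# Combination Networks with Caching Relays: The First-Hop Cut-Set Bound Is Tight up to a Polynomial in $r$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a combination network in which a server with $D$ files feeds $h$ relays, every set of $r$ relays serves one of $K=\binom hr$ users, and both relays and users have caches. The rate from the server to a relay can be exponential in $r$. A new relay code is constructed from a truncated free Lie algebra. It lets every user assemble, from its own relays, a virtual cache that is independent of those of all other users. For large files, and with one file sent on each relay-to-user link, the resulting first-hop rate is within a factor $O(r^2\log^2 r)$ of the cut-set bound for all network sizes, library sizes and cache sizes.

In particular, let $D\ge K$, let the users have no caches, and let each relay store $D/\ell$ files, where $r+1\le\ell\le h$. Then, up to a polynomial in $r$, the optimal first-hop rate is that of a network with only $\ell$ relays. This gives the exact rate exponent of dense networks, and shows that coded relay placement can be exponentially better than uncoded placement. Finally, for users that store one key of the size of a file and for sufficiently large libraries, the same law holds under secure delivery, secure caching and secrecy from any $T$ colluding relays, with $\ell$ replaced by $\min\{h,\ell+T\}$.

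**Index Terms.** Combination networks, caching relays, coded placement, free Lie algebras, untrusted relays.

## I. Introduction

Caching moves traffic away from busy hours by storing content in the network before it is requested. Coded caching [2], [3] adds a second gain. If the users store different parts of the library, a single transmission can serve many of them, and the load stays bounded as their number grows.

In a combination network, the server reaches the users through $h$ relays, and each user is attached to its own set of $r$ relays. References [4]–[7] have developed schemes and lower bounds for caches at the users. Zewail and Yener [1] have added caches at the relays. With $D$ files, $N$ files of memory per relay and $M$ per user, they show that the server can remain silent when $M+rN\ge D$. Below this threshold, their relays take over a fraction $rN/D$ of each file, and the rest is delivered as if the relays had no caches. For $M=0$, the resulting rate per relay is $(1-rN/D)K/h$, where $K=\binom hr$.

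The cut-set bound in [1] suggests a much larger benefit. Any $D/N$ relays can hold the library, so no cut with more relays contributes, and the bound stops growing with $h$. When $r$ is proportional to $h$, the two bounds can differ by a factor exponential in $r$.

Reference [8] improves on [1] by using relay contents as side information, an idea that we also use. The closely related multi-access problem lets the users read $r$ caches directly. There, the scheme of [9] is optimal under uncoded placement [10], and maximum distance separable (MDS) coding improves it [11]. To our knowledge, none of these works closes the exponential gap.

In this paper, we show that the cut-set bound is the right answer up to a polynomial in $r$.

- For all $h>r\ge2$, $D$, $M$ and $N$, we achieve a first-hop rate within a factor $O(r^2\log^2r)$ of the cut-set bound (Theorem 2).
- For $M=0$ and $D\ge K$, this determines the exponent of the optimal rate (Corollary 1). For example, if $h=4r$ and $rN=3D/4$, the optimal rate is $K^{1/3+o(1)}$. The scheme of [1], and every scheme with uncoded relay caches, needs $K^{1-o(1)}$.
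- For $N=0$, $D\ge K$ and $KM/D\ge r$, the scheme is within a factor $1+O(\log r/r)$ of the optimum under uncoded placement (Corollary 2).

These results concern the first hop and large files. Our second-hop rate is at most $1$, whereas [1] attains the minimum $(1-M/D)/r$.

The main difficulty is that users with common relays see strongly correlated caches, while coded multicasting works best with independent ones. We associate a non-commuting variable with each relay. Iterated commutators in the $r$ variables of a user then describe data that this user can assemble, and the Poincaré–Birkhoff–Witt theorem makes these data independent across users. The algebraic facts are classical [15]. The new step is to turn them into a relay code.

We then turn to secrecy. Reference [1] studies secure delivery [12] and secure caching [13], and proposes untrusted relays as a further direction. Achievable schemes for that setting appear in [14]. For $M=1$ and large libraries, we show that each colluding relay adds one to the effective number of relays (Theorem 3).

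Section II gives the model. Section III develops the scheme and the lower bound, and Section IV compares them. Section V treats secrecy. Section VI discusses examples, and Section VII concludes.

## II. System Model

### A. Network Model

Let $h>r\ge2$ and $[h]=\{1,\dots,h\}$. We identify each user with its set of relays, so the set of users is $\mathcal K=\{S\subseteq[h]:|S|=r\}$. There are $K=\binom hr$ users, and each relay serves $\hat K=rK/h$ of them. All links are noiseless and unicast.

### B. Caching Model

The library $W=(W_1,\dots,W_D)$ consists of independent uniform files of $F$ bits. We do not assume $D\ge K$ unless stated.

*1) Cache Placement Phase:* Before the demands are known, the server places $V_a$, of $NF$ bits, at relay $a$. It places $Z_S$, of $MF$ bits, at user $S$. These are arbitrary functions of $W$ and of the server's private randomness.

*2) Delivery Phase:* The demand vector $\mathbf d=(d_S)_{S\in\mathcal K}$ is announced to all nodes. The server sends $X_a$, of $R_1F$ bits, to relay $a$. Relay $a$ sends each user $S\ni a$ a function $Y_{a,S}$ of $(V_a,X_a,\mathbf d)$, of $R_2F$ bits. User $S$ decodes $W_{d_S}$ from $Z_S$ and its $r$ received signals.

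**Definition 1.** A tuple $(M,N,R_1,R_2)$ is *achievable* if there are schemes that meet these sizes up to $o(F)$ bits, with error probability tending to zero for every $\mathbf d$ as $F\to\infty$. Given $M$ and $N$, we denote by $R_1^*$ the infimum of the achievable $R_1$, with no restriction on $R_2$.

Binomial coefficients with a real upper argument are polynomials in that argument, and $D/0=\infty$. For real $y>r$, define
$$
B(y)=\binom{y-1}{r},\qquad \Psi(y)=\frac{B(y)}{y},\qquad \lambda(y)=\int_y^\infty\frac{dx}{xB(x)}. \tag{1}
$$
The function $\lambda$ decreases continuously from $\infty$ to $\lambda(\infty)=0$. We also use
$$
\Lambda=(r+1)\sum_{i=1}^r\frac1i=O(r\log r),\qquad \tau=\frac1{\Lambda+1}.
$$
For a set of users $\mathcal A\subseteq\mathcal K$, let $\pi_p(\mathcal A)=p^{|\mathcal A|}(1-p)^{K-|\mathcal A|}$.

## III. A Coded Caching Scheme Based on Commutators

The scheme uses one code twice. The code takes data in which each bit is wanted by an independent random set of users, and spreads it over the relays so that every user can recover the bits it wants. We apply it to the files during placement and to the multicast messages during delivery.

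### A. The Relay Code

We work over $\mathbb F_2$ and use two facts that hold over every field [15, Part I, Chs. III–IV].

- **(PBW)** Given a totally ordered basis of a Lie algebra, the products $z_1z_2\cdots z_k$ with $k\ge0$ and $z_1\le\dots\le z_k$ form a basis of its universal enveloping algebra. We call these products *ordered monomials*.
- **(Free)** The universal enveloping algebra of the free Lie algebra on a set of letters is the free associative algebra on those letters.

*1) The algebra.* Let $\mathfrak f$ be the free Lie algebra on $e_1,\dots,e_h$, where each letter has degree one. Let $\mathfrak f_J$ be the span of the iterated brackets whose set of letters is exactly $\{e_a:a\in J\}$. Letters may be repeated. Then
$$
\mathfrak f=\bigoplus_{J\neq\emptyset}\mathfrak f_J,\qquad [\mathfrak f_J,\mathfrak f_{J'}]\subseteq\mathfrak f_{J\cup J'}.
$$
Hence the components with $|J|>r$ form an ideal. Let $\mathfrak g$ be the quotient by this ideal. Let $U=\bigoplus_{t\ge0}U_t$ be the universal enveloping algebra of $\mathfrak g$, graded by degree. Each $U_t$ has finite dimension.

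For $1\le|J|\le r$, choose a basis $\mathcal B_J$ of $\mathfrak f_J$ whose elements are homogeneous in degree. Order the union of these bases so that the elements with $|J|=r$ come last. The *audience* of an ordered monomial $u$ is
$$
\mathcal A(u)=\{S\in\mathcal K: u\text{ has a factor in }\mathcal B_S\}.
$$

Suppose that $u$ has degree $t$ and $S\in\mathcal A(u)$. Let $z$ be the last factor of $u$ in $\mathcal B_S$. Every later factor lies in $\mathcal B_{S'}$ for some other user $S'$. Since $|S\cup S'|>r$, each such factor commutes with $z$. Thus $u=u'z$ for some homogeneous $u'\in U$.

Expanding its brackets writes $z$ as a sum of nonempty words in the letters $e_a$, $a\in S$. Grouping these words by their last letter gives
$$
u\in\sum_{a\in S}U_{t-1}\,e_a\qquad\text{for every }S\in\mathcal A(u). \tag{2}
$$

*2) Encoding a block.* A *block of degree $t$* contains one bit $w(u)$ for each ordered monomial $u$ of degree $t$. By (PBW), these bits define a linear functional $w:U_t\to\mathbb F_2$. The share of relay $a$ is
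$$
\big(w(ve_a): v\text{ an ordered monomial of degree }t-1\big).
$$
It has $\dim U_{t-1}$ bits, and is empty for $t=0$. It determines $w$ on $U_{t-1}e_a$. By (2), the bit $w(u)$ is a linear function of the shares of the relays in $S$ whenever $S\in\mathcal A(u)$.

*3) The distribution of audiences.* Fix $y>r$. For $|J|\le r$, the components indexed by the subsets of $J$ form the free Lie algebra on $|J|$ letters. By (Free), its enveloping algebra has dimension $|J|^t$ in degree $t$. Counting the same dimensions by (PBW) gives Witt's identity
$$
\prod_{\emptyset\neq J'\subseteq J}\ \prod_{z\in\mathcal B_{J'}}\frac1{1-y^{-\deg z}}=\sum_{t\ge0}\Big(\frac{|J|}{y}\Big)^t=\frac1{1-|J|/y}. \tag{3}
$$
In particular, the product over each $\mathcal B_J$ converges. Therefore
$$
Q=\sum_{t\ge0}y^{-t}\dim U_t=\prod_J\prod_{z\in\mathcal B_J}\frac1{1-y^{-\deg z}}<\infty.
$$

Draw an ordered monomial $u$ with probability $y^{-\deg u}/Q$. The multiplicities of the basis elements in $u$ are independent, and $z$ is absent with probability $1-y^{-\deg z}$. The sets $\mathcal B_S$ are disjoint, so *the events $\{S\in\mathcal A(u)\}$ are mutually independent*.

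Taking logarithms in (3) and applying inclusion–exclusion yields
$$
-\ln\Pr[S\notin\mathcal A(u)]=-\sum_{j=0}^r(-1)^{r-j}\binom rj\ln\Big(1-\frac jy\Big)=\lambda(y). \tag{4}
$$
To check the last equality, note that both sides vanish as $y\to\infty$. By partial fractions, the derivative of the middle expression is
$$
-\sum_{j=0}^r\frac{(-1)^{r-j}\binom rj}{y-j}=-\frac{r!}{y(y-1)\cdots(y-r)}=-\frac1{yB(y)}.
$$
Thus $\mathcal A(u)$ has distribution $\pi_p$, where $p=1-e^{-\lambda(y)}$.

*4) Combining blocks.* Fix $\eta>0$. Since $\pi_p(\mathcal A)>0$ for every $\mathcal A$, there is an integer $n$ such that
$$
(1+\eta)\Pr[\mathcal A(u)=\mathcal A,\ \deg u\le n]>\pi_p(\mathcal A)\qquad\text{for all }\mathcal A\subseteq\mathcal K.
$$
For each $t\le n$, take $\lceil(1+\eta)Ly^{-t}/Q\rceil$ blocks of degree $t$. For large $L$, the positions with audience $\mathcal A$ can hold a string of $\pi_p(\mathcal A)L+o(L)$ bits. Unused positions are set to zero. The total share of each relay has length
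$$
\sum_{t=1}^n\Big\lceil\frac{(1+\eta)Ly^{-t}}Q\Big\rceil\dim U_{t-1}\le\frac{(1+\eta)L}{y}+O(1).
$$
Letting $\eta$ tend to zero slowly with $L$ proves the following lemma.

**Lemma 1.** *Let $y>r$ and $p=1-e^{-\lambda(y)}$. For each $\mathcal A\subseteq\mathcal K$, let $P_{\mathcal A}$ be a string of at most $\pi_p(\mathcal A)L+o(L)$ bits. There are linear functions $E_1,\dots,E_h$ of these strings, each of at most $L/y+o(L)$ bits, such that $P_{\mathcal A}$ is a linear function of $(E_a)_{a\in S}$ whenever $S\in\mathcal A$.*

### B. Cache Placement Phase

Let $0\le N<D/r$ and $0\le M<D$, with $M$ and $N$ not both zero. Put $m=M/D$ and $p_0=1-e^{-\lambda(D/N)}$.

Divide every file into parts indexed by pairs $(\mathcal A',\mathcal A'')$ of sets of users, with lengths $\pi_{p_0}(\mathcal A')\pi_m(\mathcal A'')F$. Rounding costs $o(F)$ bits, and we omit it.

User $S$ caches all parts with $S\in\mathcal A''$, which takes $MF$ bits. If $N>0$, the server also groups the parts of each file by $\mathcal A'$ and applies Lemma 1 with parameter $D/N$. Relay $a$ stores its share of every file, which takes $NF+o(F)$ bits.

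Let $W_{n,\mathcal A}$ collect the parts of $W_n$ with $\mathcal A'\cup\mathcal A''=\mathcal A$. Its length is $\pi_p(\mathcal A)F$, where
$$
1-p=(1-p_0)(1-m).
$$
For $S\in\mathcal A$, the subfile $W_{n,\mathcal A}$ is a linear function of $Z_S$ and $(V_a)_{a\in S}$. We call these subfiles the *virtual cache* of user $S$. The virtual caches have the distribution of the decentralized placement in [3].

### C. Coded Delivery Phase

For each nonempty $\mathcal A\subseteq\mathcal K$, the server forms the multicast message of [3],
$$
C_{\mathcal A}=\bigoplus_{S\in\mathcal A}W_{d_S,\mathcal A\setminus\{S\}}. \tag{5}
$$
Its length is $\pi_p(\mathcal A)L$, where $L=(1-p)F/p$. Let $y>r$ satisfy $p=1-e^{-\lambda(y)}$. The server applies Lemma 1 to the messages (5), and sends the share of relay $a$ as $X_a$.

For $S\notin\mathcal A$, the message $C_{\mathcal A\cup\{S\}}$ is a linear function of $(X_a)_{a\in S}$. One of its summands is $W_{d_S,\mathcal A}$, and all the others are in the virtual cache of $S$. The remaining subfiles of $W_{d_S}$ are in the virtual cache as well. Hence there are linear maps, depending on $\mathbf d$, such that
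$$
W_{d_S}=f_S(Z_S)\oplus\bigoplus_{a\in S}f_{a,S}(V_a,X_a). \tag{6}
$$
Relay $a$ sends the $F$ bits $Y_{a,S}=f_{a,S}(V_a,X_a)$, and the user decodes by (6). The virtual cache itself is never downloaded.

### D. Rates

Each $X_a$ has $(1-p)F/(py)+o(F)$ bits. We have obtained the following theorem.

**Theorem 1.** *Let $0\le N<D/r$ and $0\le M<D$, with $M$ and $N$ not both zero. Let $y>r$ be the solution of*
$$
\lambda(y)=\lambda(D/N)-\ln(1-M/D).
$$
*For every $h>r$, the following rates are achievable:*
$$
R_1=\frac1{y\,(e^{\lambda(y)}-1)},\qquad R_2=1. \tag{7}
$$

**Remark 1.** These rates do not depend on $h$. For $M=0$, we have $y=D/N$. For $N=0$, the first-hop rate is $(1-m)/(my)$.

We next record the estimates needed later. For $x\ge r+1$,
$$
\frac{d\ln B(x)}{d\ln x}=\sum_{i=1}^r\frac{x}{x-i}\le\Lambda .
$$
Thus $B(x)\le(x/y)^\Lambda B(y)$ for $x\ge y\ge r+1$. Substituting this into (1), and using $(1-\tau)^{-\Lambda}\le e$, gives, for $y\ge r+1$,
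$$
\lambda(y)\ge\frac1{\Lambda B(y)},\qquad \frac1{y(e^{\lambda(y)}-1)}\le\Lambda\Psi(y),\qquad B\Big(\frac y{1-\tau}\Big)\le eB(y). \tag{8}
$$

Moreover, if $0<m<1$ and $\lambda(y)=-\ln(1-m)$, then
$$
\binom yr\ge\frac1{2\Lambda m}. \tag{9}
$$
For $m>1/2$, this follows from $\binom yr\ge1$. For $m\le1/2$, it follows from $2m\ge\lambda(y)\ge\lambda(y+1)\ge1/\big(\Lambda\binom yr\big)$.

### E. An Illustrative Example

Let $r=2$, and write $z_{ab}=e_ae_b+e_be_a$. A block of degree two is an $h\times h$ matrix with entries $w(e_ae_b)$. Each relay stores one column. User $\{a,b\}$ obtains $w(z_{ab})$ by adding one entry from each of its two columns.

Multicasting opportunities appear in higher degrees. Since $z_{12}$ and $z_{34}$ commute, a block of degree four satisfies
$$
w(z_{12}z_{34})=w(z_{34}e_2\,e_1)+w(z_{34}e_1\,e_2)=w(z_{12}e_4\,e_3)+w(z_{12}e_3\,e_4).
$$
The four terms on the right are known to relays $1$, $2$, $3$ and $4$, respectively. The same bit therefore lies in the virtual caches of users $\{1,2\}$ and $\{3,4\}$.

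By (4), $e^{-\lambda(y)}=y(y-2)/(y-1)^2$. For $M=0$, Theorem 1 gives $R_1=D/N-2$ for any number of relays.

### F. Lower Bound

We use the cut of [1, Theorem 2]. That bound contains a floor function, which we remove, since a constant factor in memory can change the rate exponentially.

Choose $j$ relays, where $r\le j\le h$. Choose $s\le\min\{D,\binom jr\}$ users attached only to these relays. Let $\Omega$ be the contents of these $j+s$ caches. By Han's inequality [16], some set $\mathcal D$ of $s$ files satisfies
$$
H(W_{\mathcal D}\mid\Omega)\ge\frac sDH(W\mid\Omega).
$$
Let the chosen users request these files. They can be decoded from $\Omega$ and the $j$ first-hop signals. By Fano's inequality,
$$
jR_1F\ge\frac sD\big(DF-I(W;\Omega)\big)-o(F). \tag{10}
$$
Since $I(W;\Omega)\le(jN+sM)F+o(F)$, we obtain the following bound, in which $x^+=\max\{x,0\}$.

**Proposition 1.** *For all parameters,*
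$$
R_1^*\ge R_{\rm cs}:=\max_{r\le j\le h}\ \ \max_{1\le s\le\min\{D,\binom jr\}}\ \frac sj\Big(1-\frac{jN+sM}{D}\Big)^+. \tag{11}
$$

## IV. Near-Optimality over the First Hop

### A. The Gap to the Cut-Set Bound

**Theorem 2.** *For all $h>r\ge2$, $D\ge1$ and $M,N\ge0$,*
$$
R_{\rm cs}\le R_1^*\le12(\Lambda+1)^2R_{\rm cs}.
$$
*The upper bound is achieved by linear schemes with $R_2\le1$. The factor is $O(r^2\log^2r)$.*

*Proof.* Put $m=M/D$, $\nu=N/D$ and $\varepsilon=1-m-r\nu$. If $\varepsilon\le0$, then $R_1=0$ is achievable with $R_2\le1/r$ [1]. Assume $\varepsilon>0$. Taking $j=r$ and $s=1$ in (11) gives
$$
R_{\rm cs}\ge\varepsilon/r. \tag{12}
$$

We use memory sharing, and the fact that relays storing an $(h,r)$ MDS code of the data need no server. We also use the following bound. Let $j\ge r$ be an integer with $(j+1)\nu\ge1-\tau$. Ignore the user caches, and apply Theorem 1 with relay memory $D/y\le N$, where $y=(j+1)/(1-\tau)$. By (8),
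$$
R_1^*\le\frac{e\Lambda}{j+1}\binom jr. \tag{13}
$$

*Case 1: $\varepsilon\le m$.* Store a fraction $r\nu$ of every file at the relays with an MDS code. On the remaining fraction $m+\varepsilon$, use Theorem 1 with no relay memory and user cache fraction $m/(m+\varepsilon)$. Since $y>r$,
$$
R_1^*\le(m+\varepsilon)\frac{\varepsilon}{rm}\le\frac{2\varepsilon}r\le2R_{\rm cs}.
$$

*Case 2: $\varepsilon>m$ and $1-r\nu<\tau$.* Let $\phi=(1-r\nu)/\tau$, so that $\phi<1$ and $\phi<2\varepsilon/\tau$. On a fraction $\phi$ of each file, use relay cache fraction $(1-\tau)/r$ and apply (13) with $j=r$. Store the rest with an MDS code. The total relay cache fraction is $(1-\phi\tau)/r=\nu$. By (12),
$$
R_1^*\le\frac{\phi\,e\Lambda}{r+1}\le2e\Lambda(\Lambda+1)R_{\rm cs}.
$$

In the remaining cases, $\varepsilon>m$ and $1-r\nu\ge\tau$. Let $j$ be the largest integer in $[r,h]$ with $1-j\nu\ge\tau$, and put $n=\min\{D,\binom jr\}$.

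*Case 3: $nm\le\tau/2$.* Let $k$ be the least integer with $k\ge r$ and $\binom kr\ge n$. Then $k\le j$, and the cut with $k$ relays and $n$ users gives
$$
R_{\rm cs}\ge\frac{\tau n}{2k}.
$$
We claim that $R_1^*\le e\Lambda n/k$, which bounds the ratio by $2e\Lambda(\Lambda+1)$.

Suppose first that $n=\binom jr$, so that $k=j$. If $j<h$, the maximality of $j$ lets us apply (13). If $j=h$, routing achieves $K/h=n/k$.

Suppose next that $n=D<\binom jr$. If $k=r$, the server sends an MDS code of the library, at rate $D/k$. If $k\ge r+1$, use Theorem 1 with no user caches and $y=k$, and let the server send the relay contents during delivery. Since $B(k)=\binom{k-1}r<D$, the rate is at most
$$
\frac Dk+\Lambda\Psi(k)\le\frac{(\Lambda+1)D}{k}.
$$
This proves the claim.

*Case 4: $nm>\tau/2$.* Ignore the relay caches, and let $\lambda(y)=-\ln(1-m)$. Theorem 1 gives $R_1^*\le1/(my)$.

If $m>\tau/2$, then (12) gives $R_{\rm cs}>m/y>\tau^2/(4my)$.

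Otherwise, let $s=\lfloor\tau/(2m)\rfloor$, so that $\tau/(4m)\le s<n$. By (9), $s\le\binom yr$. Hence $k=\min\{j,\lceil y\rceil\}$ satisfies $s\le\binom kr$ and $k\le3y/2$. The cut with $k$ relays and $s$ users gives
$$
R_{\rm cs}\ge\frac sk\cdot\frac\tau2\ge\frac{\tau^2}{12my}.
$$
In both subcases the ratio is at most $12(\Lambda+1)^2$. ∎

### B. The Effective Number of Relays

For an integer $\ell\ge r+1$, the quantity
$$
\Psi(\ell)=\Big(1-\frac r\ell\Big)\frac1\ell\binom\ell r
$$
is within a factor $r+1$ of the routing rate of a network with $\ell$ relays.

Now let $\ell\in[r+1,h]$ be real, and put $j=\lfloor(1-\tau)\ell\rfloor$. Then $r\le j\le h$ and $\ell\le(j+1)/(1-\tau)$. By (8),
$$
\frac1j\binom jr=\frac{B(j+1)}j\ge\frac{\Psi(\ell)}e. \tag{14}
$$

Take $M=0$, $D\ge K$ and $\ell=\min\{h,D/N\}$. Since $1-jN/D\ge\tau$, (11) and (14) give $R_1^*\ge\tau\Psi(\ell)/e$. If $\ell=D/N$, Theorem 1 and (8) give $R_1^*\le\Lambda\Psi(\ell)$. If $\ell=h$, routing gives $R_1^*\le K/h\le(r+1)\Psi(h)$. Together with Stirling's formula, this proves the following corollary.

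**Corollary 1.** *Let $M=0$, $D\ge K$ and $\ell=\min\{h,D/N\}\ge r+1$. Then*
$$
\frac{\Psi(\ell)}{e(\Lambda+1)}\le R_1^*\le\Lambda\Psi(\ell).
$$
*In particular, suppose that $r\to\infty$, $h/r\to\alpha\in(1,\infty]$ and $rN/D\to\beta\in(0,1)$. Then, with $H_2$ the binary entropy function,*
$$
\frac1r\log_2R_1^*\longrightarrow b\,H_2(1/b),\qquad b=\min\{\alpha,1/\beta\}.
$$

**Remark 2.** Measured in memory, the gap vanishes as $r$ grows. Let
$$
c=\big(e\Lambda(\Lambda+1)\big)^{1/(r-1)}=1+O(\log r/r).
$$
In the setting of Corollary 1, suppose that $c(r+1)\le D/N\le h$. Since $\Psi(\ell/c)\le c^{1-r}\Psi(\ell)$, our scheme with relay memory $cN$ is at least as good as every scheme with relay memory $N$.

### C. Networks without Relay Caches

For $N=0$, our placement is uncoded. Let $R_{1,\rm u}^*$ be the optimal first-hop rate among schemes with uncoded placement.

On a shared link with $n\le D$ users, uncoded placement requires a rate of at least the lower convex envelope of the points $\big(m,R\big)=\big(t/n,(n-t)/(t+1)\big)$, $t=0,\dots,n$ [17]. By convexity, this envelope is at least $(1-m)/(m+1/n)$. Applying it to $j$ relays, as in [6], gives, for $D\ge K$,
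$$
R_{1,\rm u}^*\ge\frac1j\cdot\frac{1-m}{m+1/\binom jr},\qquad r\le j\le h.
$$

Suppose that $Km\ge r$. Let $y$ be as in Theorem 1, and choose $j=\min\{h,\lceil(2r\Lambda)^{1/r}y\rceil\}$. The function $\binom xr/x^r$ increases for $x\ge r$. Hence $\binom jr\ge r/m$, by (9) if $j<h$ and by assumption if $j=h$. Also, $j\le\big((2r\Lambda)^{1/r}+1/r\big)y$. Comparing with the rate $(1-m)/(my)$ gives the next result.

**Corollary 2.** *Let $N=0$, $D\ge K$ and $rD/K\le M<D$. The first-hop rate in Theorem 1 is at most*
$$
\Big(1+\frac1r\Big)\Big((2r\Lambda)^{1/r}+\frac1r\Big)R_{1,\rm u}^*=\Big(1+O\Big(\frac{\log r}r\Big)\Big)R_{1,\rm u}^*.
$$

## V. Combination Networks with Secrecy Constraints and Untrusted Relays

Fix an integer $T\ge0$. For every demand vector, we now require
$$
\begin{aligned}
&I\big(W;(X_a)_a,(Y_{a,S})_{a,S}\big)=0 &&\text{(secure delivery)},\\
&I\big((W_n)_{n\ne d_S};Z_S,(Y_{a,S})_{a\in S}\big)=0\ \text{ for all }S &&\text{(secure caching)},\\
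&I\big(W;(V_a,X_a)_{a\in J}\big)=0\ \text{ for all }|J|\le T &&\text{(untrusted relays)}.
\end{aligned}
$$
Let $R_1^{\rm sec}$ be the optimal first-hop rate under all three constraints. Throughout this section,
$$
M=1,\qquad D\ge r(\Lambda+1)K,\qquad \ell=\min\{h,\,T+D/N\}\ge r+1. \tag{15}
$$

If $\ell=h$, give each user a private key of $F$ bits, and route its encrypted file in $r$ equal parts. This meets all three constraints at rate $K/h\le(r+1)\Psi(h)$.

We now describe the scheme for $\ell<h$. In this case $N>D/h\ge\hat K/\tau$. Put $y=\ell/(1-\tau)$, so that
$$
y-T\ge\frac{D}{(1-\tau)N},\qquad y-T\ge\tau y. \tag{16}
$$

### A. Cache Placement Phase

We first expand each file by coset coding [18]. Apply Lemma 1 with parameter $y$ to a string of $F'$ bits, divided according to $\pi_p$ with $p=1-e^{-\lambda(y)}$. Let $\sigma=F'/y+o(F')$ be the share length. We can choose
$$
F'=\frac{y}{y-T}F+o(F)\qquad\text{with}\qquad F'\ge F+T\sigma+h+1.
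$$

Take a uniformly random binary $F\times F'$ matrix $\Pi$. For a set $J$ of $T$ relays, the probability that some nonzero combination of the rows of $\Pi$ lies in the row space of $(E_a)_{a\in J}$ is at most $2^{F+T\sigma-F'}$. There are at most $2^h$ sets $J$, so some $\Pi$ avoids all these events. Fix such a matrix. It has full row rank.

For each $n$, independently choose $\widetilde W_n$ uniformly subject to $\Pi\widetilde W_n=W_n$. Relay $a$ stores $E_a(\widetilde W_n)$ for every $n$. Each $\widetilde W_n$ is uniform, so the choice of $\Pi$ makes the shares of any $T$ relays independent of $W$.

The server also draws two families of independent uniform keys:

- a key $G_{\mathcal A}$ for each message (5) formed from the expanded files, of the same length as that message;
- a key $\kappa_{a,S}$ of $F$ bits for each second-hop link, stored at relay $a$.

By (16), the memory used at a relay is $D/(y-T)+\hat K\le N$.

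Let $G^S$ be the $F'$-bit string whose part $\mathcal A$ is $G_{\mathcal A\cup\{S\}}$ if $S\notin\mathcal A$, and zero otherwise. User $S$ stores the $F$ bits
$$
Z_S=\Pi G^S\oplus\bigoplus_{a\in S}\kappa_{a,S}.
$$

### B. Coded Delivery Phase

The server applies Lemma 1 to the encrypted messages $C_{\mathcal A}\oplus G_{\mathcal A}$, and sends the shares to the relays. The relays evaluate the maps in (6), for the scheme with no user caches. The results now add up to $\widetilde W_{d_S}\oplus G^S$. Relay $a$ sends
$$
Y_{a,S}=\Pi f_{a,S}(V_a,X_a)\oplus\kappa_{a,S},
$$
and user $S$ decodes $W_{d_S}=Z_S\oplus\bigoplus_{a\in S}Y_{a,S}$.

The three constraints hold for the following reasons.

- The encrypted messages are independent of the expanded files and the link keys. Thus the first-hop signals are independent of the library and all relay caches jointly, and any $T$ relays learn nothing.
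- The link keys make the second-hop signals jointly uniform and independent of $(W,(X_a)_a)$. This gives secure delivery.
- The cache $Z_S$ is a function of $W_{d_S}$ and $(Y_{a,S})_{a\in S}$, and these signals are independent of $W$. This gives secure caching.

### C. Secure Rates

By (8) and (16), the first-hop rate is at most
$$
\frac y{y-T}\,\Lambda\Psi(y)\le e\Lambda(\Lambda+1)\Psi(\ell).
$$

For the converse, which covers both $\ell<h$ and $\ell=h$, take $j=\lfloor(1-\tau)\ell\rfloor$ and $s=\binom jr$ in (10). Any $T$ relay caches are independent of $W$, so
$$
I(W;\Omega)\le\big((j-T)^+N+s\big)F+o(F).
$$
By (15), $(j-T)^+N\le(1-\tau)D$ and $s\le\tau D/2$. Hence $R_1^{\rm sec}\ge\tau s/(2j)$. Applying (14) completes the proof of the following theorem.

**Theorem 3.** *Let $M=1$, $D\ge r(\Lambda+1)K$ and $\ell=\min\{h,T+D/N\}\ge r+1$. Under secure delivery, secure caching and secrecy from any $T$ relays,*
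$$
\frac{\Psi(\ell)}{2e(\Lambda+1)}\le R_1^{\rm sec}\le e\Lambda(\Lambda+1)\Psi(\ell).
$$
*The upper bound is achieved with $R_2\le1$. The lower bound uses only the constraint on the relays.*

**Remark 3.** The theorem allows $T\ge r$. Relay caches can therefore reduce the exponent even when all the relays of a user collude.

## VI. Numerical Results and Discussion

### A. Rates over the First Hop

For $r=3$ and $M=0$, Theorem 1 gives
$$
R_1=\frac{(y-3)(y-1)^3}{y(2y-3)},\qquad y=D/N.
$$
The table lists first-hop rates for $h=30$ and $D\ge K=4060$.

| Relay memory | Scheme of [1] | Theorem 1 | Cut-set bound |
|---|---|---|---|
| $D/4$ | 33.8 | 1.35 | 0.083 |
| $D/6$ | 67.7 | 6.94 | 0.333 |
| $D/10$ | 94.7 | 30.0 | 1.50 |

As $h$ grows with $D\ge K$, the rates of [1] grow quadratically, while the other two columns stay fixed.

### B. Coded and Uncoded Relay Placement

Let $M=0$ and $D\ge K$. Any scheme in our model gives a multi-access scheme of load $hR_1$: broadcast all first-hop signals, and let the users read their relays' caches. For uncoded caches and integer $t=hN/D$, the converse of [10] therefore implies
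$$
hR_1\ge\binom h{t+r}\Big/\binom ht .
$$

Take $h=4r$ and $rN=3D/4$, so that $t=3$. Uncoded relay placement then needs $R_1\ge K/h^4$. On the other hand, $\ell=4r/3$ and $H_2(3/4)=H_2(1/4)$, so Corollary 1 gives $R_1^*=K^{1/3+o(1)}$ as $r\to\infty$. Coding in the relay caches is thus necessary to reach the optimal exponent.

### C. Limitations

The scheme sends one file on each second-hop link. The relays compute linear combinations that depend on the whole demand vector. The construction also splits each file into at least $2^K$ parts, so it gives an information-theoretic limit rather than a short code. We have not determined how much of the polynomial factor in Theorem 2 is necessary.

## VII. Conclusion

We have determined the optimal first-hop rate of combination networks with caches at the relays and the users within a factor $O(r^2\log^2r)$, using a second-hop rate of at most one. The main tool is a linear code that turns overlapping sets of relay caches into independent virtual user caches.

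Under the assumptions of Corollary 1, relay memory $N$ reduces the effective number of relays to $\min\{h,D/N\}$. Under those of Theorem 3, secrecy from $T$ colluding relays changes this number to $\min\{h,T+D/N\}$. Closing the polynomial gap and attaining the same exponent with shorter files remain open.
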